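# Finite-Range Characteristic Kernels and Symmetric Spaces of Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel is characteristic if its mean embedding is injective on probability measures. On $\mathbb R^d$, every nonzero continuous translation invariant kernel with compact support is characteristic. We ask which geometries share this feature, and answer the question for all connected homogeneous Riemannian manifolds.

First, we show that every nonzero isometry-invariant kernel of finite range is characteristic if and only if the manifold is a simply connected symmetric space of nonpositive curvature. On every other homogeneous manifold, there are two mutually singular probability measures that some smooth invariant kernels, of arbitrarily short range, fail to separate. The classification extends to any closed transitive group of isometries. Second, we show that finite range can be weakened to square integrability exactly when the symmetric space has no Euclidean factor. Third, we give an explicit counterexample with a pointwise nonnegative kernel, on the manifold of Gaussian distributions.

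## 1. Introduction

Kernel mean embeddings reduce the comparison of probability measures to a computation in a Hilbert space, and they underlie many tests of homogeneity and independence. A bounded positive definite kernel $k$ on a space $M$ defines the distance

$$\gamma_k^2(\mathbb P,\mathbb Q)=\iint k(x,y)\,d(\mathbb P-\mathbb Q)(x)\,d(\mathbb P-\mathbb Q)(y),$$

and $k$ is *characteristic* if $\gamma_k(\mathbb P,\mathbb Q)=0$ implies $\mathbb P=\mathbb Q$. For a kernel invariant under a transitive group, this property is usually decided from a spectrum. Conditions of that kind are known in the following settings.

- (a) Euclidean spaces and tori (Sriperumbudur et al., 2010, Theorems 9 and 14).
- (b) Locally compact Abelian groups and compact groups (Fukumizu et al., 2009).
- (c) Symmetric spaces and compact homogeneous spaces, where the conditions are stated in terms of universality (Steinert et al., 2025; Said et al., 2026).

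One criterion requires no spectrum. By Corollary 10 of Sriperumbudur et al. (2010), a nonzero continuous translation invariant kernel on $\mathbb R^d$ is characteristic as soon as it has compact support. Such kernels give sparse Gram matrices, and the hypothesis can be checked by inspection. A criterion like this would be most useful on spaces that have no convenient Fourier transform. It fails on the torus, however, where a kernel of small support can have a vanishing Fourier coefficient. This raises the question of whether compactness is the only thing that can go wrong.

### 1.1 Contributions

#### 1.1.1 When does finite range imply the characteristic property?

Theorem 4 shows that the criterion holds only on symmetric spaces of nonpositive curvature. Neither contractibility nor negative curvature is enough. We find four obstructions and prove that a space avoiding all of them is symmetric. In dimension three they are represented by the geometries $S^3$, $\mathrm{Sol}$, $\mathrm{Nil}$ and $\widetilde{SL}_2$.

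The new content is this necessity statement. Sufficiency combines the Euclidean result with an argument of Sitaram (1984), who showed that a finite measure on a symmetric space of noncompact type is determined by its values on the translates of one set of finite positive volume.

The closest negative results known to us concern groups acting on themselves. Linnell et al. (2015), for example, discuss linearly dependent translates on the affine group. Such constructions give kernels that need not be invariant under the isotropy group, and averaging over that group can destroy them. Indeed, the hyperbolic plane fails the criterion under the affine group and satisfies it under its full isometry group.

Several ideas in the proof have classical sources. The null functions in Lemmas 10 and 11 are modelled on those of the Lewy and Kohn operators (Lewy, 1957; Folland and Stein, 1974) and on the holomorphic discrete series. The reduction to orthogonal actions and two-step nilpotent groups parallels the structure theory of commutative spaces (Benson et al., 1990; Vinberg, 2001), although no commutativity is assumed here.

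#### 1.1.2 How much decay is needed?

On the spaces that satisfy the criterion, Theorem 6 shows that only the Euclidean frequencies matter. It follows that square integrability alone guarantees the characteristic property exactly on symmetric spaces of noncompact type (Corollary 7).

#### 1.1.3 Can a nonnegative kernel fail?

The general construction does not control the sign of the kernel. Section 4 gives a nonnegative, affine invariant kernel of finite range on the manifold of Gaussian distributions that is not characteristic. No such kernel exists on the centred Gaussians with their linear symmetries.

### 1.2 Definitions and notation

**Homogeneous spaces.** $M$ is a connected Riemannian manifold of positive dimension, with volume $dx$ and Laplacian $\Delta$. Its isometry group is $I(M)$, and $G\subset I(M)$ is a closed transitive subgroup. The stabilizer $K$ of a base point $o$ is compact. The identity component $G_0$ is transitive, so it has finite index in $G$. Lie algebras are written in fraktur letters. The classical results that we use are stated in Appendix A.

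**Kernels.** Kernels are real, continuous, symmetric and positive definite. A kernel is *invariant* if $k(gx,gy)=k(x,y)$ for all $g\in G$, in which case it is bounded. It has *range at most $r$* if $k(x,y)=0$ whenever $\operatorname{dist}(x,y)>r$.

**Null measures.** A finite signed measure $\mu$ is *null* for $k$ if $\int k(x,\cdot)\,d\mu(x)=0$. A kernel fails to be characteristic exactly when it has a nonzero null measure of total mass zero (Sriperumbudur et al., 2010, Lemma 8). The normalized positive and negative parts of that measure are then mutually singular and at $\gamma_k$-distance zero.

**Bump functions.** Fix a smooth $\eta\ge0$ that equals $1$ near $0$ and vanishes on $[1/2,\infty)$. Put $\eta_\varepsilon(x,z)=\eta(\operatorname{dist}(x,z)/\varepsilon)$. This function is invariant, and it is smooth for $\varepsilon$ below the injectivity radius.

**Symmetric spaces.** A simply connected symmetric space of nonpositive curvature is a product $\mathbb R^d\times Y$ with $Y$ of noncompact type. Either factor may be a point. Its *transvection group* is $\mathbb R^d\times I(Y)_0$.

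## 2. Invariant Differential Operators and Null Measures

All our counterexamples of short range come from differential equations.

**Definition 1 (Obstruction).** Let a group $H$ act transitively by isometries on a manifold $L$. An *obstruction* for $(L,H)$ consists of a nonzero $H$-invariant linear differential operator $D$, with complex coefficients, and a nonzero finite complex measure $\mu$ such that

$$\mu(L)=0,\qquad \int Df\,d\mu=0\quad\text{for all }f\in C_c^\infty(L).$$

In particular, suppose that a nonzero invariant operator $E$ annihilates a nonzero $u\in L^1(L)$ with $\int u=0$. Then $(E^t,u\,dx)$ is an obstruction, where $E^t$ is the formal transpose.

**Lemma 2 (Lifting from an orbit).** *Let $H\subset G$ be a closed subgroup containing $K$, and let $L=Ho$. An obstruction for $(L,H)$ gives one for $(M,G)$.*

**Proof.** Define $\tilde Df(go)=D[(f\circ g)|_L](o)$. This is well defined because $D$ is $K$-invariant. It is a $G$-invariant differential operator, and $(\tilde Df)|_L=D(f|_L)$, so $\tilde D\neq0$. The submanifold $L$ is closed, so restriction to $L$ preserves compact support. Hence $(\tilde D,\mu)$ is an obstruction. ∎

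The next result turns obstructions into kernels. It also lets us ignore the other components of $G$.

**Proposition 3.** *Suppose $(M,G_0)$ has an obstruction. Then:*

*(a) There are mutually singular probability measures $\mathbb P,\mathbb Q$ such that, for every small $\varepsilon>0$, some smooth nonzero $G$-invariant kernel $k_\varepsilon$ of range at most $\varepsilon$ has $\gamma_{k_\varepsilon}(\mathbb P,\mathbb Q)=0$.*

*(b) Some nonzero $G$-invariant differential operator annihilates a nonzero integrable function.*

**Proof.** Let $\mathcal D$ be the algebra of $G_0$-invariant differential operators, and let $\mathcal D_m$ consist of those of order at most $m$. An invariant operator is determined by its coefficients at $o$, so $\dim\mathcal D_m$ grows at most polynomially. Principal symbols at $o$ multiply, so $\mathcal D$ has no zero divisors.

Any two nonzero right ideals of $\mathcal D$ therefore have nonzero intersection. Otherwise there would be nonzero $D_1,D_2\in\mathcal D_{m_0}$ with $D_1\mathcal D\cap D_2\mathcal D=0$. This would give $\dim\mathcal D_{m+m_0}\ge2\dim\mathcal D_m$ for all $m$, which is impossible.

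Let $\mu$ be the measure in the obstruction. The set

$$\mathcal I=\Big\{E\in\mathcal D:\int Ef\,d\mu=0\text{ for all }f\in C_c^\infty(M)\Big\}$$

is a nonzero right ideal. Complex conjugation and $G/G_0$ generate a finite group of ring automorphisms of $\mathcal D$. The intersection of the images of $\mathcal I$ under this group is nonzero and stable under the group. It therefore contains nonzero operators $E_1,\dots,E_l$ that have real coefficients and are permuted by $G$. Replacing $\mu$ by its real or imaginary part, we may assume that $\mu$ is real.

For (a), define

$$h_j(\cdot,z)=E_j\,\eta_\varepsilon(\cdot,z),\qquad k_\varepsilon(x,y)=\sum_j\int h_j(x,z)h_j(y,z)\,dz. \tag{1}$$

This kernel is smooth and $G$-invariant, and has range at most $\varepsilon$. Since $\int h_j(x,z)\,d\mu(x)=0$ for every $z$, the measure $\mu$ is null for it.

If $k_\varepsilon=0$, then $h_1=0$, so $E_1$ annihilates $\int\eta_\varepsilon(\cdot,z)f(z)\,dz$ for every $f\in C_c^\infty(M)$. After normalization, these functions converge uniformly to $f$ as $\varepsilon\to0$. Since $E_1\neq0$, we conclude that $k_\varepsilon\ne0$ for all small $\varepsilon$.

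For (b), the operator $\sum_jE_jE_j^t$ is nonzero, symmetric and $G$-invariant, and it annihilates the distribution $\mu$. It also annihilates $\int_G\phi(g)\,g_*\mu\,dg$ for $\phi\in C_c(G)$. This measure is finite and absolutely continuous, and it is nonzero for suitable $\phi$. ∎

**Example 1 (Heisenberg group).** Give $\mathbb R^3$ the metric for which

$$X_1=\partial_x-\tfrac y2\partial_t,\qquad X_2=\partial_y+\tfrac x2\partial_t,\qquad \partial_t$$

are orthonormal. This is the geometry $\mathrm{Nil}$. The function $u=\big(t+i+\tfrac i4(x^2+y^2)\big)^{-3}$ is integrable, has integral zero, and satisfies $(X_1-iX_2)u=0$. It is therefore annihilated by the real, symmetric, isometry-invariant operator

$$E=(X_1^2+X_2^2)^2+\partial_t^2=(X_1^2+X_2^2+i\partial_t)(X_1+iX_2)(X_1-iX_2).$$

The kernels (1) built from $E$ cannot separate the normalized positive and negative parts of $\operatorname{Re}u$.

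## 3. Conditions for Finite-Range Kernels to Be Characteristic

Section 3.1 states the classification and Section 3.2 treats weaker decay. The main proofs are in Section 3.3. Table 1 summarizes the results.

| Domain | Symmetries | Finite range suffices | Square integrability suffices |
|---|---|---|---|
| $\mathbb R^d$ | translations | Yes | No |
| Hyperbolic space | all isometries | Yes | Yes |
| Centred Gaussians | linear maps | Yes | No |
| All Gaussians | affine maps | No | No |
| Any non-contractible $M$ | any $G$ | No | No |
| Any non-symmetric $M$ | any $G$ | No | No |

*Table 1: "Yes" means that every nonzero invariant kernel with the stated property is characteristic.*

### 3.1 Characterization for homogeneous spaces

**Theorem 4 (Classification).** *The following are equivalent.*

*(i) Every nonzero invariant kernel of finite range is characteristic.*

*(ii) For some $r>0$, every nonzero invariant kernel of range at most $r$ is characteristic.*

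*(iii) Every nonzero invariant differential operator is injective on $L^1(M)$.*

*(iv) $M=\mathbb R^d\times Y$ is a simply connected symmetric space of nonpositive curvature, and every $G$-invariant function on $M\times M$ is invariant under the transvection group.*

*If these conditions fail, the conclusion of Proposition 3(a) holds.*

**Proof (outline).** Suppose there is no obstruction. Lemma 8 shows that $M$ is contractible. Lemmas 9 and 10 show that the nilradical of $G_0$ is Abelian and that $G_0$ acts on it orthogonally. The noncompact semisimple part of $G_0$ then splits off, and Lemma 11 shows that its orbit is a symmetric space. The remaining factor turns out to be flat. Details are in Section 3.3. ∎

The second clause of (iv) is automatic when $G=I(M)$, which gives a purely geometric statement.

**Corollary 5.** *On a connected homogeneous Riemannian manifold, every nonzero isometry-invariant kernel of finite range is characteristic if and only if the manifold is a simply connected symmetric space of nonpositive curvature.*

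**Example 2.** Of Thurston's eight geometries, exactly $\mathbb R^3$, $\mathbb H^3$ and $\mathbb H^2\times\mathbb R$ have the property.

**Example 3.** The metric $dt^2+e^{2t}dx^2+e^{2ct}dy^2$ is homogeneous and negatively curved for every $c>0$. It has the property only for $c=1$, when it is $\mathbb H^3$.

**Example 4.** The group $G$ in (iv) need not contain all transvections. Let $G$ act on $\mathbb C^2\times\mathbb R$, generated by the translations of $\mathbb C^2$, by $SU(2)$, and by the screw motions $(v,a)\mapsto(e^{it}v,a+t)$. Its invariant kernels are functions of $|v-v'|$ and $a-a'$, so (iv) holds.

### 3.2 Square integrable kernels

Let $M=\mathbb R^d\times Y$, and let $k$ be invariant under transvections. Put $\psi=k(\cdot,o)$. When $\int\|\psi(v,\cdot)\|_{L^2(Y)}\,dv<\infty$, define

$$\Psi(\omega)=\int_{\mathbb R^d}e^{-i\omega^Tv}\,\psi(v,\cdot)\,dv\in L^2(Y).$$

For $d=0$ we read this as $\Psi=\psi$.

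**Theorem 6.** *Under this integrability assumption, $k$ is characteristic if and only if $\Psi$ vanishes on no nonempty open subset of $\mathbb R^d$.*

**Proof.** Write $S=I(Y)_0$, $Y=S/U$ and $T=\mathbb R^d\times S$. Let $\mu\ne0$ be null for $k$. Lift $\mu$ and $\psi$ to $T$, so that $\mu*\psi=0$.

For left $U$-invariant $\phi\in C_c(T)$, the function $u=\phi*\mu$ is continuous, integrable and $U$-bi-invariant, and $u*\psi=0$. Since $u(e)=\int\phi(g^{-1})\,d\mu(g)$, we can choose $\phi$ so that $u\ne0$.

The partial Fourier transform $u_\omega\in L^1(S)$ is continuous in $\omega$, so it is nonzero on some nonempty open set. Young's inequality and Fubini's theorem give $u_\omega*\Psi(\omega)=0$ in $L^2(S)$. By Theorem 16, the spherical transform of a nonzero $u_\omega$ is real analytic and not identically zero. It is thus nonzero almost everywhere, which forces $\Psi(\omega)=0$. So $\Psi$ vanishes on that open set.

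Conversely, suppose $\Psi$ vanishes on a nonempty open set $O$. If $d=0$, then $k=0$. If $d\geq1$, then $\Psi$ also vanishes on $-O$. Choose a nonzero real Schwartz function $h$ whose Fourier transform is supported in $(O\cup-O)\setminus\{0\}$. Then $h\,dv\otimes\delta_o$ is a null measure of mass zero. ∎

**Corollary 7.** *Every nonzero invariant kernel with $k(\cdot,o)\in L^2(M)$ is characteristic if and only if condition (iv) of Theorem 4 holds with $d=0$.*

**Proof.** Sufficiency is Theorem 6. For necessity, Theorem 4 gives (iv). Suppose $d\ge1$. Let $\psi_0$ be a nonzero radial positive definite Schwartz function on $\mathbb R^d$ with compact spectrum. Let $k_Y$ be the kernel (1) on $Y$ built from the identity operator, or $k_Y=1$ if $Y$ is a point. The product $\psi_0(v-v')k_Y(y,y')$ is square integrable and invariant under $I(M)=I(\mathbb R^d)\times I(Y)$. By Theorem 6 it is not characteristic. ∎

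### 3.3 Proofs

In Lemmas 8–11 we assume that **$G$ is connected and $(M,G)$ has no obstruction**. Let $N$ be the nilradical of $G$.

**Lemma 8.** *$K$ is a maximal compact subgroup of $G$. Consequently $K$ is connected, $M$ is contractible, every compact subgroup normalized by $K$ lies in $K$, and $N$ is simply connected.*

**Proof.** Let $K'\supset K$ be maximal compact. It is connected by Theorem 13. If $K'\neq K$, then $K'o$ is a compact connected manifold of positive dimension. A nonconstant eigenfunction of its Laplacian gives an obstruction, and Lemma 2 lifts it to $M$. Hence $K'=K$, and Theorem 13 gives the first two consequences.

If a compact subgroup $C$ is normalized by $K$, then $CK$ is a compact group, so $C\subset K$. In particular, a compact normal subgroup fixes every point and is trivial. This applies to the unique maximal compact subgroup of $N$, so $N$ is simply connected by Theorem 14(b). ∎

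**Lemma 9.** *Let $V\cong\mathbb R^m$ be a closed normal subgroup of $G$, and let $\rho$ be the action of $G$ on $V$ by conjugation. Then $\rho(G)$ preserves an inner product, and $\rho(G)v=\rho(K)v$ for every $v\in V$.*

**Proof.** It suffices to show that every real $K$-invariant polynomial $p$ on $V^*$ is $G$-invariant. Applied to a positive definite quadratic form, this gives the inner product and identifies $V$ with $V^*$. The orbits then agree, because the invariant polynomials of a compact group separate its orbits.

Suppose that $p$ is not $G$-invariant. The function $a(\xi,g)=p(\xi\circ\rho(g))$ depends on $g$ only through its class $y$ in the connected manifold $G/VK$. Hence $d_ya\neq0$ at some point $(\xi_0,y_0)$, and necessarily $\xi_0\ne0$.

The group $V$ acts freely and properly on $M$. A local section $y\mapsto g_y$, defined on a coordinate patch $O\ni y_0$, gives coordinates $(v,y)\mapsto vg_yo$ on an open subset of $M$. In these coordinates, an invariant differential operator $E$ acts by

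$$E\big(e^{i\xi(v)}\phi(y)\big)=e^{i\xi(v)}(E_\xi\phi)(y),$$

where $E_\xi$ is a differential operator on $O$ that depends polynomially on $\xi$.

Define three invariant operators:

$$Ff(go)=p(-i\partial_w)f(gwo)\big|_{w=0}\quad(w\in V),\qquad X=[\Delta,F],\qquad C=[X,F].$$

The first is well defined because $p$ is $K$-invariant. Since $g_yw=(\rho(g_y)w)\,g_y$, the operator $F_\xi$ is multiplication by $a(\xi,y)$. The principal part of $\Delta_\xi$ is $\sum g^{jl}(y)\partial_j\partial_l$, with $(g^{jl})$ positive definite. Therefore

$$X_\xi=\mathcal X+c,\qquad \mathcal X=2\sum g^{jl}(\partial_ja)\,\partial_l,$$

for some smooth complex function $c$. The operator $C_\xi$ is multiplication by $b=\mathcal Xa$, which is positive near $(\xi_0,y_0)$.

Regard $\mathcal X$ as a real vector field on $V^*\times O$. The flow of $\mathcal X/b$ gives coordinates $(t,s)$, centred at $(\xi_0,y_0)$, in which $t=a-a_0$ and $\mathcal X=b\,\partial_t$. Here $a_0=a(\xi_0,y_0)$. Choose $\delta>0$ so that the box $|t|,|s|<2\delta$ lies in this chart and avoids $\xi=0$.

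Put $q(t)=\delta^2-t^2$. Let $\chi=e^{-1/q}$ on $|t|<\delta$ and $\chi=0$ elsewhere, so that $q^2\chi'=q'\chi$. Take a nonzero smooth function $\beta$ supported in $|s|\le\delta$, and set

$$w(t,s)=\chi(t)\,\beta(s)\exp\Big(-\int_0^t(c/b)(t',s)\,dt'\Big).$$

Then $w\in C_c^\infty(V^*\times O)$, and $q^2(\mathcal X+c)w=q'bw$. Consequently the invariant operator

$$E=q(F-a_0)^2X-q'(F-a_0)\,C$$

annihilates $u(v,y)=\int e^{i\xi(v)}w(\xi,y)\,d\xi$, extended by zero to $M$. The operator $E$ is nonzero, because the first-order part of $E_{\xi_0}$ at $y_0$ is $\delta^4\mathcal X$.

The function $u$ is nonzero, rapidly decreasing in $v$ and compactly supported in $y$. The volume is $V$-invariant, so $u$ is integrable. Its integral is zero because $w(0,\cdot)=0$. This is an obstruction, a contradiction. ∎

**Lemma 10.** *$G$ has no closed, simply connected, nilpotent subgroup of step exactly two that is normalized by $K$. Moreover, $N$ is Abelian.*

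**Proof.** Suppose $N'$ is such a subgroup. The group $N'K$ is closed. Its orbit is a copy of $N'$, on which $N'$ acts by left translations and $K$ by automorphisms. By Lemma 2 it is enough to find an obstruction on this orbit.

Choose a $K$-invariant inner product on $\mathfrak n'$. Write $\mathfrak n'=\mathfrak w\oplus\mathfrak z$ orthogonally, with $\mathfrak z=[\mathfrak n',\mathfrak n']$, and use exponential coordinates $(x,z)$. For $\xi\in\mathfrak z^*$, define the skew matrix $J=J_\xi$ on $\mathfrak w$ by $\langle Jx,x'\rangle=\xi([x,x'])$.

Let $X_1,\dots,X_n$ be the left invariant fields of an orthonormal basis of $\mathfrak w$. On functions $e^{i\xi(z)}\phi(x)$ they act as $\partial_j+\frac i2(Jx)_j$. The entries of $J^TJ$ are polynomials in $\xi$. Substituting $-i\partial_z$ for $\xi$ in these entries defines the operator

$$\mathcal L=-\sum_{j,l}(J^TJ)_{jl}\,X_jX_l .$$

It is left invariant. It is also $K$-invariant, since it is built from the bracket and the inner product alone.

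Let $|J|=(J^TJ)^{1/2}$, let $\Pi$ be the orthogonal projection onto $\ker J$, and put

$$\phi_\xi(x)=\exp\big(-\tfrac14\langle(|J|+\Pi)x,x\rangle\big).$$

Then $X_l\phi_\xi=\frac12(Wx)_l\,\phi_\xi$, where $W=-|J|-\Pi+iJ$. The matrices $|J|$, $\Pi$ and $J$ commute, and they satisfy $|J|\Pi=0$ and $J^2=-|J|^2$. Hence

$$W^T|J|^2W=|J|^2(|J|^2+J^2)=0,\qquad \operatorname{tr}(|J|^2W)=-\operatorname{tr}|J|^3 .$$

It follows that

$$\mathcal L_\xi\phi_\xi=-\Big(\tfrac12\operatorname{tr}(|J|^2W)+\tfrac14x^TW^T|J|^2Wx\Big)\phi_\xi=\tfrac12\operatorname{tr}|J|^3\,\phi_\xi .$$

This eigenvalue need not be a polynomial in $\xi$, but it is algebraic. Let $s_1,\dots,s_n$ be the singular values of $J_\xi$, and set

$$R(\lambda,\xi)=\prod_{\sigma\in\{\pm1\}^n}\Big(\lambda-\tfrac12\sum_j\sigma_js_j^3\Big).$$

The coefficients of $R$ are symmetric polynomials in the $s_j^2$, so they are $K$-invariant polynomials in $\xi$. Thus $E=R(\mathcal L,-i\partial_z)$ is an invariant differential operator, and $E_\xi\phi_\xi=0$. It is nonzero because, for $\xi\neq0$, $E_\xi$ is a monic polynomial in an operator of order two.

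On the open set where $J_\xi$ has maximal rank, the matrix $|J|+\Pi$ is smooth in $\xi$ and positive definite. This set omits $0$. For nonzero $\chi\in C_c^\infty$ supported there, the function

$$u(x,z)=\int\chi(\xi)\,e^{i\xi(z)}\phi_\xi(x)\,d\xi$$

is a nonzero Schwartz function with $\int u=0$ and $Eu=0$. This is the required obstruction.

Finally, suppose $N$ has step $s\ge3$, with lower central series $N=N^1\supset\dots\supset N^s\ne\{e\}$. The subgroup $V=N^{s-1}$ is Abelian because $2s-2>s$. It is closed and normal in $G$, and $N$ acts on it unipotently and nontrivially. This contradicts Lemma 9. Step two has just been excluded, so $N$ is Abelian. ∎

**Splitting off the semisimple part.** From now on put $V=N$. Take a Levi decomposition $\mathfrak g=\mathfrak s+\mathfrak c+\mathfrak r$. Here $\mathfrak r$ is the radical, and $\mathfrak s$ and $\mathfrak c$ are the sums of the noncompact and the compact simple ideals of the Levi factor. The analytic subgroup of $\mathfrak c$ is compact, so after conjugation we may assume $\mathfrak c\subset\mathfrak k$.

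By Lemma 9, $\mathfrak s$ acts on $\mathfrak v$ by skew maps. It has no compact ideals, so it acts trivially. Since $[\mathfrak g,\mathfrak r]\subset\mathfrak v$, we obtain $[\mathfrak s,[\mathfrak s,\mathfrak r]]=0$. As $\mathfrak s=[\mathfrak s,\mathfrak s]$, this gives $[\mathfrak s,\mathfrak r]=0$. Therefore

$$\mathfrak g=\mathfrak s\oplus\mathfrak e,\qquad \mathfrak e=\mathfrak c+\mathfrak r, \tag{2}$$

is a direct sum of ideals. By Theorem 15, there is a Cartan decomposition $\mathfrak s=\mathfrak u+\mathfrak p$ such that $\operatorname{Ad}(K)|_{\mathfrak s}\subset\exp\operatorname{ad}\mathfrak u$.

**Lemma 11.** *$\mathfrak u\subset\mathfrak k$.*

**Proof.** Let $\mathfrak s_1=\mathfrak u_1+\mathfrak p_1$ be a simple ideal of $\mathfrak s$. The analytic subgroup of $[\mathfrak u_1,\mathfrak u_1]$ is compact and normalized by $K$, so it lies in $K$. It remains to exclude the case

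$$\mathfrak u_1=\mathbb RZ\oplus[\mathfrak u_1,\mathfrak u_1],\qquad Z\text{ central in }\mathfrak u_1,\qquad Z\notin\mathfrak k .$$

In this case $z_t=\exp tZ$ commutes with $K$. By Lemma 8, the group $\{z_t\}$ is not relatively compact. So $t\mapsto z_t$ is proper by Theorem 14(e), and $\{z_t\}$ meets $K$ trivially.

Let $S_1$ be the analytic subgroup of $\mathfrak s_1$, and put

$$H=S_1K=\exp(\mathfrak p_1)\,\{z_t\}\,K .$$

This group is closed. Indeed, if $\exp(P_j)z_{t_j}\kappa_j$ converges with $\kappa_j\in K$, then its adjoint action on $\mathfrak s_1$ bounds $P_j$, and properness then bounds $t_j$.

The action $hK\mapsto hz_tK$ makes $L=H/K$ a principal $\mathbb R$-bundle over $\Omega=H/\{z_t\}K$. The base is the Hermitian symmetric space of $\mathfrak s_1$. By Theorem 15 we may regard it as a contractible bounded domain in $\mathbb C^n$, on which $H$ acts holomorphically. Let $e^{\Phi}$ be the Bergman kernel of $\Omega$ on the diagonal. Then $e^\Phi dz$ is an invariant volume, $i\partial\bar\partial\Phi$ is an invariant Kähler form, and $\Phi\ge-\log\operatorname{vol}\Omega$, where $dz$ and $\operatorname{vol}$ refer to Lebesgue measure.

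The linear form on $\mathfrak h=\mathfrak p_1\oplus\mathbb RZ\oplus\mathfrak k$ that equals $1$ on $Z$ and vanishes on the other summands defines an $H$-invariant connection form $\alpha$ on $L$. Let $\mathsf B$ be the Killing form of $\mathfrak s_1$. For $P,P'\in\mathfrak p_1$,

$$d\alpha(P,P')=-\alpha([P,P'])=-\frac{\mathsf B([Z,P],P')}{\mathsf B(Z,Z)} .$$

This is a nonzero multiple of the Kähler form. After rescaling $Z$ by a nonzero real number, we have $d\alpha=i\partial\bar\partial\Phi$. Since $\Omega$ is contractible, we can then trivialize $L=\mathbb R\times\Omega$ so that

$$\alpha=dt+\tfrac i2(\bar\partial\Phi-\partial\Phi).$$

The invariant volume of $L$ is a multiple of $e^\Phi dt\,dz$.

Let $\bar\partial_bf$ be the restriction of $df$ to the horizontal lifts of $(0,1)$-vectors. Then $E=\bar\partial_b^*\bar\partial_b$ is a nonzero $H$-invariant operator. The function $\zeta=t+\frac i2\Phi$ satisfies $d\zeta=\alpha+i\partial\Phi$, so $\bar\partial_b\zeta=0$. Choose a constant $c$ with $\Phi/2+c\ge1$, and put

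$$u=\frac{e^{2i\zeta}}{(\zeta+ic)^2}.$$

Then $Eu=0$. Moreover $|u|e^\Phi\le(1+t^2)^{-1}$, so $u$ is integrable because $\Omega$ is bounded. Closing the contour in the upper half-plane gives $\int u\,dt=0$ on each fibre. By Lemma 2 we have an obstruction, a contradiction. ∎

**Proof of Theorem 4.** We first show that if $(M,G_0)$ has no obstruction, then (iv) holds. A $G$-invariant function is $G_0$-invariant, so for this part we may assume that $G$ is connected.

*Step 1: product coordinates.* We have $\mathfrak k\subset\mathfrak u\oplus\mathfrak e$, so Lemma 11 gives $\mathfrak k=\mathfrak u\oplus\mathfrak k'$ with $\mathfrak k'=\mathfrak k\cap\mathfrak e$. Also $\mathfrak k\cap\mathfrak v=0$, because $V$ has no nontrivial compact subgroup.

Choose an $\operatorname{Ad}(K)$-invariant complement $\mathfrak a$ of $(\mathfrak k\cap\mathfrak r)\oplus\mathfrak v$ in $\mathfrak r$. Then $[\mathfrak k,\mathfrak a]\subset\mathfrak a\cap\mathfrak v=0$. The space $\mathfrak b=\mathfrak v\oplus\mathfrak a$ is a solvable ideal. By (2) and the inclusion $\mathfrak c\subset\mathfrak k$, we have $\mathfrak g=\mathfrak p\oplus\mathfrak b\oplus\mathfrak k$.

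Let $S,U,B,K'$ be the analytic subgroups of $\mathfrak s,\mathfrak u,\mathfrak b,\mathfrak k'$, and put $Y=S/U$. The group $S\times B$ acts transitively on $M$, and the identity component of the stabilizer of $o$ is $U\times\{e\}$. Hence

$$Y\times B\to M,\qquad (sU,b)\mapsto sbo,$$

is a covering. It is a diffeomorphism because $M$ is contractible. So $B$ is simply connected, and it is closed in $G$ because its orbit map is proper.

*Step 2: $\mathfrak a$ is Abelian.* The subspace $[\mathfrak a,\mathfrak a]\subset\mathfrak v$ is fixed pointwise by $K$, and hence by $G$, by Lemma 9. Thus $\mathfrak a+[\mathfrak a,\mathfrak a]$ is a nilpotent algebra of step at most two, centralized by $K$. Its analytic subgroup is closed and simply connected, by Theorem 14(c) applied in $B$. Lemma 10 forces $[\mathfrak a,\mathfrak a]=0$. Therefore $B=V\rtimes A$, where $A=\exp\mathfrak a$ is a vector group.

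*Step 3: transvections.* In the coordinates $(y,v,a)\in Y\times V\times A$, the group $S$ acts on $y$ and $V$ translates $v$. Elements $a'\in A$ and $\kappa\in K'$ act by

$$a'(y,v,a)=(y,\rho(a')v,a+a'),\qquad \kappa(y,v,a)=(y,\rho(\kappa)v,a).$$

For $s'\in S$, $v'\in V$ and $a'\in A$, consider the map

$$\tau(y,v,a)=(s'y,\ v+v',\ a+a').$$

Take any two points of $M$, with $V$-coordinates $v_1$ and $v_2$. Since $U$ centralizes $V$, we have $\rho(K)=\rho(K')$. By Lemma 9 there is $\kappa\in K'$ such that $\rho(\kappa a')$ fixes $v_2-v_1$. The map

$$(y,v,a)\mapsto\big(s'y,\ v_1+v'+\rho(\kappa a')(v-v_1),\ a+a'\big)$$

belongs to $G$ and agrees with $\tau$ at both points. Hence $\tau$ preserves every $G$-invariant function on $M\times M$.

In particular $\tau$ preserves the distance, so the metric is invariant under all such maps. The group $U$ acts trivially on the directions of $V\times A$ and fixes no nonzero vector of $\mathfrak p$, so the two factors are orthogonal. The metric is therefore the product of an $S$-invariant metric on $Y$ and a Euclidean metric on $V\times A$. By Theorem 15, $Y$ is a symmetric space of noncompact type, and the maps $\tau$ form the transvection group of $M$. This proves (iv).

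*Step 4: the equivalences.* Assume (iv), and let $k\ne0$ be invariant with finite range. Then $\Psi$ extends to a nonzero entire $L^2(Y)$-valued function. It vanishes on no open subset of $\mathbb R^d$, so Theorem 6 gives (i). Clearly (i) implies (ii). By Proposition 3, each of (ii) and (iii) excludes an obstruction for $(M,G_0)$, and so implies (iv).

It remains to deduce (iii) from the other conditions. Under them there is no obstruction and $M$ has infinite volume. Suppose a nonzero invariant operator annihilates a nonzero $u\in L^1(M)$. Then $u$ is not almost everywhere constant, so $u-u\circ g\ne0$ for some $g\in G$. This difference has integral zero and gives an obstruction, a contradiction.

Finally, if the conditions fail, then $(M,G_0)$ has an obstruction and Proposition 3(a) applies. ∎

## 4. Dissimilar Distributions with $\gamma_k=0$ for a Nonnegative Kernel

Let $M$ be the manifold of nondegenerate Gaussian distributions $(m,\Sigma)$ on $\mathbb R^n$, with the Fisher metric, and let $G$ be the affine group. Dilations act non-orthogonally on translations, so Lemma 9 shows that there is an obstruction. In this case the counterexample can be made nonnegative. We use a refinement equation, the mechanism behind dependent translates on the affine group (Linnell et al., 2015).

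**Proposition 12.** *On $M$ there is a nonzero, pointwise nonnegative, affine invariant kernel of finite range that is not characteristic.*

**Proof.** Let $W$ and $W_l$, $l\in\mathbb Z$, be independent random vectors with a smooth, radial, compactly supported density $\beta$. Define

$$Rf(m,\Sigma)=f(m,\Sigma)+2\,\mathbb E f(m+\Sigma^{1/2}W,\,4\Sigma).$$

Since $\beta$ is radial, $R$ commutes with $G$. It preserves nonnegativity and enlarges supports by a bounded distance. Hence

$$k(x,y)=\int h(x,z)h(y,z)\,dz,\qquad h(\cdot,z)=R\eta_\varepsilon(\cdot,z),$$

is a nonzero, nonnegative, invariant kernel of finite range.

Let $\beta_l$ be the density of $2^lW_l$, and let $\theta_j$ be the density of $\sum_{l<j}2^lW_l$. Then $\theta_j$ is the dilation by $2^j$ of the smooth compactly supported density $\theta_0$, and $\theta_j=\theta_{j-1}*\beta_{j-1}$. With $\Delta$ the Euclidean Laplacian, put

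$$u_j=(-2)^j\Delta(\beta*\theta_j),\qquad \mu=\sum_{j\in\mathbb Z}u_j(m)\,dm\otimes\delta_{4^jI}.$$

Each $u_j$ is nonzero and has integral zero. The bound

$$\|u_j\|_1\le2^j\min\big(\|\Delta\beta\|_1,\ 4^{-j}\|\Delta\theta_0\|_1\big)$$

shows that $\mu$ is finite. Since $u_j+2u_{j-1}*\beta_{j-1}=0$, we have $\int Rf\,d\mu=0$ for every bounded continuous $f$. Thus $\mu$ is null for $k$. ∎

By contrast, the centred Gaussians form the symmetric space $\mathbb R\times SL_n(\mathbb R)/SO(n)$, and linear maps induce all of its transvections. Every nonzero invariant kernel of finite range on that space is characteristic, by Theorem 4. Allowing the mean to vary destroys the guarantee.

## 5. Conclusion and Discussion

Among homogeneous manifolds, finite range certifies the characteristic property exactly on the symmetric spaces of nonpositive curvature. Square integrability does so exactly when the Euclidean factor is also absent. We close with two comments.

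First, Theorem 4 concerns whether the property is automatic. Characteristic invariant kernels of short range exist on every homogeneous manifold. Let $k_\varepsilon$ be the kernel (1) built from the identity operator, and take $\varepsilon_j\downarrow0$. A null measure $\mu$ of $\sum_j2^{-j}k_{\varepsilon_j}/k_{\varepsilon_j}(o,o)$ satisfies $\int\eta_{\varepsilon_j}(x,\cdot)\,d\mu(x)=0$ for every $j$, so $\mu=0$. Adding any positive multiple of this sum makes any kernel characteristic.

Second, we have not classified the spaces on which every *nonnegative* invariant kernel of finite range is characteristic. That class contains the spaces of Theorem 4, and it excludes the space of Proposition 12. It would be interesting to know whether, for connected $G$, it consists exactly of the contractible commutative spaces.

## Appendix A. Supplementary Results

Theorems 13 and 14 are standard; see Hochschild (1965).

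**Theorem 13 (Cartan–Iwasawa–Malcev).** *In a connected Lie group, every compact subgroup lies in a maximal one. Maximal compact subgroups are connected and mutually conjugate, and the quotient by one of them is diffeomorphic to a Euclidean space.*

**Theorem 14.**

*(a) The nilradical of a connected Lie group is closed, and its Lie algebra contains $[\mathfrak g,\mathfrak r]$.*

*(b) A connected nilpotent Lie group has a unique maximal compact subgroup. This subgroup is trivial exactly when the group is simply connected.*

*(c) Analytic subgroups of a simply connected solvable Lie group are closed and simply connected.*

*(d) A connected Lie group with compact semisimple Lie algebra is compact.*

*(e) A one-parameter subgroup $\mathbb R\to G$ either has relatively compact image or is proper.*

The next statement collects results from Helgason (1978, Chapters IV–VI and VIII).

**Theorem 15.** *Let $S$ be a connected semisimple Lie group without compact factors. Let $\mathfrak s=\mathfrak u+\mathfrak p$ be a Cartan decomposition, and let $U$ be the analytic subgroup of $\mathfrak u$.*

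*(a) The map $(P,u)\mapsto\exp(P)u$ is a diffeomorphism $\mathfrak p\times U\to S$.*

*(b) With any invariant metric, $S/U$ is a symmetric space of noncompact type, and $I(S/U)_0=\operatorname{Ad}(S)$.*

*(c) The group $\operatorname{Ad}(U)$ is maximal compact in $\operatorname{Ad}(S)$.*

*(d) If $\mathfrak s$ is simple, then $U$ acts irreducibly on $\mathfrak p$, and the centre of $\mathfrak u$ has dimension at most one. If this centre is $\mathbb RZ\neq0$, then a multiple of $\operatorname{ad}Z$ defines an invariant complex structure, for which $S/U$ is biholomorphic to a bounded domain.*

The last statement combines the Plancherel theorem with the Helgason–Johnson theorem on bounded spherical functions (Helgason, 1984, Chapter IV, Sections 7 and 8).

**Theorem 16.** *Let $Y=S/U$ be of noncompact type and rank $r$, with $S=I(Y)_0$. The spherical transform maps the $U$-bi-invariant functions in $L^2(S)$ isometrically into $L^2(\mathbb R^r,\nu)$, for a measure $\nu$ equivalent to Lebesgue measure. It is injective on the bi-invariant functions $f\in L^1(S)$. The transform $\hat f$ of such a function is holomorphic on a tube around $\mathbb R^r$, and $\widehat{f*g}=\hat f\,\hat g$ for bi-invariant $g\in L^2(S)$.*

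## References

C. Benson, J. Jenkins, and G. Ratcliff. On Gelfand pairs associated with solvable Lie groups. *Trans. Amer. Math. Soc.*, 321, 1990.

G. B. Folland and E. M. Stein. Estimates for the $\bar\partial_b$ complex and analysis on the Heisenberg group. *Comm. Pure Appl. Math.*, 27, 1974.

K. Fukumizu, B. K. Sriperumbudur, A. Gretton, and B. Schölkopf. Characteristic kernels on groups and semigroups. In *Advances in Neural Information Processing Systems 21*, 2009.

S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

S. Helgason. *Groups and Geometric Analysis*. Academic Press, 1984.

G. Hochschild. *The Structure of Lie Groups*. Holden-Day, 1965.

H. Lewy. An example of a smooth linear partial differential equation without solution. *Ann. of Math.*, 66, 1957.

P. A. Linnell, M. J. Puls, and A. Roman. Linear dependency of translations and square integrable representations. arXiv:1509.00493, 2015.

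S. Said, N. Da Costa, F. Steinert, and C. Mostajeran. Universality of kernels on Riemannian symmetric spaces. arXiv:2608.00010, 2026.

A. Sitaram. Some remarks on measures on noncompact semisimple Lie groups. *Pacific J. Math.*, 110(2), 1984.

B. K. Sriperumbudur, A. Gretton, K. Fukumizu, B. Schölkopf, and G. R. G. Lanckriet. Hilbert space embeddings and metrics on probability measures. *Journal of Machine Learning Research*, 11, 2010. arXiv:0907.5309.

F. Steinert, S. Said, and C. Mostajeran. Universal kernels via harmonic analysis on Riemannian symmetric spaces. arXiv:2506.19245, 2025.

E. B. Vinberg. Commutative homogeneous spaces and co-isotropic symplectic actions. *Russian Math. Surveys*, 56, 2001.
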